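\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kT}{\kappa^{\mathrm{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Optimal contours versus optimal ellipses for the computation of
Chebyshev expansion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev coefficients of an analytic function are contour integrals, and
Wang and Huybrechs showed that a well chosen Bernstein ellipse often yields them
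with small relative error. We determine how much can be gained by allowing every
rectifiable Jordan curve around $[-1,1]$ inside and on which the function is
analytic. For the $n$-th coefficient of the first kind, the supremum over all
functions of the ratio between the condition numbers of the best ellipse and of
the best curve is asymptotic to $e^{8Gn/\pi}/\sqrt{8n}$, where $G$ is Catalan's
constant. Thus a change of contour can save about $1.013\,n$ decimal digits, and
no more. There are polynomials, depending on $n$, for which every ellipse loses
about this many digits while another contour is almost perfectly conditioned.
For a fixed transcendental entire function the largest exponential rate of the
gain is $3+2\sqrt2$, and a generic entire function attains it along a
subsequence. For a fixed function that is not entire, or is entire with regular
growth, the gain is subexponential.
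\end{abstract}

{\bf Keywords:} Chebyshev coefficients, contour integrals, condition number,
Bernstein ellipse, harmonic measure.

\vspace{0.05in}

{\bf AMS classifications:} 65E05, 42C10, 30C85.

\section{Introduction}\label{sec:intro}

A Chebyshev coefficient of an analytic function can be obtained by integrating
along any curve that surrounds $[-1,1]$ and encloses no singularity. The value
of the integral is the same for all such curves, but the amount of cancellation
is not. Bernstein ellipses are the convenient choice, since they have one
parameter and suit the trapezoidal rule. The purpose of this paper is to find
out how much accuracy this convenience can cost.

Our starting points are the analysis of optimal ellipses by Wang and Huybrechs
\cite{WH} and the experiments with general contours by Bornemann and
Wechslberger \cite{BW}. We review both before describing the results.

\subsection{Optimal circles and optimal ellipses}

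If the values of an integrand have relative errors of size $\epsilon$, the
integral may have a relative error $\kappa\epsilon$. Here the condition number
$\kappa$ is the integral of the modulus divided by the modulus of the integral.
Bornemann \cite{B} minimized $\kappa$ over circles in Cauchy's formula for the
$n$-th Taylor coefficient, and found that little accuracy is lost for large
classes of functions.

Wang and Huybrechs \cite{WH} developed the corresponding theory for Chebyshev
coefficients, with ellipses in place of circles. In their examples the optimal
condition number is bounded for the exponential function. It grows like $\log n$
for a simple pole, and like $n^{\phi+1}$ for a branch point $(c-x)^{\phi}$ with
$\phi>0$.

\subsection{General contours}

For Taylor coefficients, Bornemann and Wechslberger \cite{BW} minimized the
condition number over grid paths by means of a graph algorithm. In their
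experiments, paths that follow a branch cut remove an algebraic loss of accuracy.
For the entire functions that they tested, the best paths and the best circles
perform alike. Rigorous bounds were left for future work.

These experiments raise two questions. Is there any limit, independent of the
function, to the advantage of a general contour? And can there be a substantial
advantage when there is no singularity to avoid? We are not aware of an earlier
answer to either question for Chebyshev coefficients, or of a sharp one for
Taylor coefficients.

\subsection{Main results and outline of this paper}

We consider coefficients of the first kind, and rectifiable Jordan curves around
$[-1,1]$ inside and on which $f$ is analytic. The \emph{gain} $Q_n(f)$ is the
infimum of the condition number over ellipses, divided by its infimum over all
these curves. Let $K_n$ be the supremum of $Q_n(f)$ over all $f$ that are
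analytic near $[-1,1]$ and have a nonzero $n$-th coefficient. Our main result is
\begin{equation}\label{eq:main}
 K_n\sim\frac{\gamma^n}{\sqrt{8n}}\quad(n\to\infty),\qquad
 \gamma=e^{8G/\pi}=10.3035\ldots,
\end{equation}
where $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ is Catalan's constant.

After some preparations in \S\ref{sec:prelim}, we prove in \S\ref{sec:lower}
that no contour gains more than \eqref{eq:main} allows. In \S\ref{sec:examples}
we construct functions, depending on $n$, that attain this gain asymptotically.
The difference is already decisive at low degrees. There is a real polynomial
whose coefficient $a_{20}$ has condition number below $1.51$ on a suitable
contour, and above $3\cdot10^{18}$ on every ellipse.

In \S\ref{sec:fixed} we fix $f$ and let $n$ grow. We show that
$Q_n(f)^{1/n}\to1$ if $f$ is not entire, or if it is entire and satisfies a
regular growth condition. This covers the two classes for which optimal radii
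are derived in \cite[\S3.3]{WH}. For every transcendental entire function we
show that
\[
 \limsup_{n\to\infty}Q_n(f)^{1/n}\le3+2\sqrt2,
\]
with equality for a generic entire function in the sense of Baire.

Several classical ideas enter the proofs. Projecting a measure onto a ray goes
back to Beurling and Nevanlinna (see \cite{GM,R}); we project along confocal
ellipses. The accompanying comparison of integral means is an elementary
relative of Baernstein's symmetrization \cite{Ba}. The pointwise bound
\eqref{eq:point} follows Szeg\H{o}'s argument for his extremal problem, and the
link between the Hayman--Wu theorem \cite{HW} and Carleson measures is known
from \cite{GGJ}. Finally, $\sqrt\gamma=3.20991\ldots$ is the constant in the
Kneser--Borwein inequality for factors of polynomials on an interval \cite{Bo,P},
and the extremal constant there involves the same kind of product as
\eqref{eq:Fn}.

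\section{Contour integrals for Chebyshev coefficients}\label{sec:prelim}

In this section we define the gain and associate a potential with each contour.
We use the basic properties of harmonic measure, Green's functions and conformal
maps, including Koebe's theorems, as found in \cite{GM,R}. The letter $C$
denotes absolute constants.

\subsection{Condition numbers}

Let $z(u)=\frac12(u+u^{-1})$, and let $u(z)=z+\sqrt{z^2-1}$ be the inverse with
$|u|\ge1$. The Bernstein ellipse $\E_\rho$ is the set $|u(z)|=\rho$, so that
$\E_1=[-1,1]$. We abbreviate $\int_0^{2\pi}F(z(\rho e^{i\theta}))\,d\theta$ to
$\int_{\E_\rho}F\,d\theta$.

Let $f=\sum'a_kT_k\not\equiv0$ be analytic near $[-1,1]$, and let $R\le\infty$
be the supremum of those $\rho$ for which $f$ is analytic inside $\E_\rho$. Put
\[
 M(\rho)=\frac1\pi\int_{\E_\rho}|f|\,d\theta,\qquad1\le\rho<R.
\]
Then $|a_k|\rho^k\le M(\rho)$, the function $M$ is nondecreasing, and $\log M$
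is convex in $\log\rho$ \cite[Lemma~2.1 and Thm.~3.3]{WH}.

A \emph{contour} is a rectifiable Jordan curve $\Gamma$ whose interior $\Omega$
contains $[-1,1]$. When a contour is used for a function $f$, it is understood
that $f$ is analytic in a neighborhood of $\overline\Omega$. In that case
\[
 a_n=\frac1{\pi i}\oint_\Gamma f(z)\,u(z)^{-n}\frac{dz}{\sqrt{z^2-1}}.
\]
For $a_n\ne0$, the condition number of this integral is
\[
 \kappa(n,\Gamma)=\frac{L(n,\Gamma)}{|a_n|},\qquad
 L(n,\Gamma)=\frac1\pi\int_\Gamma\frac{|f(z)|}{|u(z)|^{n}}\,
 \frac{|dz|}{|z^2-1|^{1/2}} .
\]
On an ellipse this is $\kappa(n,\rho)=M(\rho)/(|a_n|\rho^n)$, the condition
number studied in \cite{WH}. We write $\kappa^*(n)$ for its infimum over
$1\le\rho<R$. The gain is
\begin{equation}\label{eq:gain}
 Q_n(f)=\frac{\inf_\rho M(\rho)\rho^{-n}}{\inf_\Gamma L(n,\Gamma)}\ge1 .
\end{equation}
It equals $\kappa^*(n)/\inf_\Gamma\kappa(n,\Gamma)$ when $a_n\neq0$. If $f$ is
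not a polynomial, the numerator of \eqref{eq:gain} is positive for all $n$, and
we use the definition even when $a_n=0$.

\subsection{The potential of a contour}

Fix a contour $\Gamma$ and let $\rho_0=\min_\Gamma|u|$. Thus $\E_{\rho_0}$ is
the largest Bernstein ellipse inscribed in $\Gamma$. For $z\in\Omega$ we denote
the harmonic measure by $\omega_z$, the conformal radius by $r(z)$ and the
distance to $\Gamma$ by $d(z)$. The Green's function, extended by zero outside
$\Omega$, and the conformal radius satisfy
\begin{equation}\label{eq:green}
 g_\Omega(z,x)=\int\log\frac{|z-\zeta|}{|z-x|}\,d\omega_x(\zeta),\qquad
 \log r(x)=\int\log|x-\zeta|\,d\omega_x(\zeta)
\end{equation}
for $x\in\Omega$ and $z\in\C$.

Let $d\mu=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, so that
$\log|u(z)|=\int\log(2|z-x|)\,d\mu(x)$. Define
\[
 U(z)=\int g_\Omega(z,x)\,d\mu(x),\qquad V(z)=U(z)+\log|u(z)| .
\]
By \eqref{eq:green},
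\begin{equation}\label{eq:V}
 V(z)=\int\log(2|z-\zeta|)\,d\nu(\zeta),\qquad\nu=\int\omega_x\,d\mu(x),
\end{equation}
where $\nu$ is a probability measure on $\Gamma$. The function $V$ is
continuous, harmonic in $\Omega$, and equal to $\log|u|$ outside $\Omega$. We
also need
\[
 S(z)=\exp\int\log\frac{|\zeta^2-1|^{1/2}}{|\zeta-z|}\,d\omega_z(\zeta),\qquad
 c(z)=\frac{|z-1|+|z+1|}2 .
\]
The number $c(z)$ is the major semiaxis of the Bernstein ellipse through $z$.
The triangle inequality gives $|z|\le c(z)$ and
\begin{equation}\label{eq:c}
 |c(z)-c(\zeta)|\le|z-\zeta|\le c(z)+c(\zeta).
\end{equation}

\begin{lemma}\label{lem:f}
For $z\in\Omega$ and $1\le\rho\le\rho_0$ we have
\begin{align}
 |f(z)|\,e^{-nV(z)}&\le\tfrac12S(z)\,L(n,\Gamma),\label{eq:point}\\
 \int_{\E_\rho}|f|\,e^{-nV}d\theta&\le C\,L(n,\Gamma).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $h=fe^{-n(V+i\widetilde V)}$, where $\widetilde V$ is a harmonic conjugate
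of $V$ in $\Omega$. Then $|h|$ is continuous on $\overline\Omega$ and equals
$|f||u|^{-n}$ on $\Gamma$. Let $\psi$ map the unit disc conformally onto
$\Omega$, with $\psi(0)=z$. Since $\Gamma$ is rectifiable, $(h\circ\psi)\psi'$
belongs to the Hardy space $H^1$, so its geometric mean on the unit circle is at
least $|h(z)|r(z)$ \cite{D}. The inequality between arithmetic and geometric
means gives
\[
 \frac{L(n,\Gamma)}2=\frac1{2\pi}\int_{|w|=1}
 \frac{|h\circ\psi|\,|\psi'|}{|\psi^2-1|^{1/2}}\,|dw|\ge\frac{|h(z)|}{S(z)},
\]
which is \eqref{eq:point}.

The Hayman--Wu theorem \cite{HW} states that $\varphi(\ell\cap D)$ has length at
most $C$ whenever $\ell$ is a line and $\varphi$ maps a domain $D$ conformally
onto the unit disc. Compose $\varphi$ with the automorphisms of the disc. This
shows that the integral of $(1-|a|^2)/|1-\bar aw|^2$ along $\varphi(\ell\cap D)$
is at most $C$ for all $|a|<1$. Hence arclength on this set is a Carleson
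measure, with an absolute constant. Carleson's embedding theorem for $H^1$
\cite[Ch.~9]{D} now yields
\begin{equation}\label{eq:HW}
 \int_{\ell\cap D}|H|\,|dw|\le C\int_{\partial D}|H|\,|dw|,
\end{equation}
provided that $\partial D$ is a rectifiable Jordan curve, $H$ is analytic in $D$
and $|H|$ is continuous on $\overline D$.

The set $\{w:\cos w\in\Omega\}$ is a $2\pi$-periodic strip bounded by two lifts
of $\Gamma$, and it contains $|\operatorname{Im}w|<\log\rho_0$. Cut it along the
segment of the imaginary axis through $0$ that joins its two sides, and along
the translate of this segment by $2\pi N$. We apply \eqref{eq:HW} to
$H(w)=h(\cos w)$ in the part between the cuts, with the line
$\operatorname{Im}w=-\log\rho$. Since $|dw|=|dz|/|z^2-1|^{1/2}$, we obtain for
$\rho<\rho_0$ that
\[
 N\int_{\E_\rho}|h|\,d\theta\le C\bigl(2\pi N\,L(n,\Gamma)+O(1)\bigr),
 \qquad N\to\infty .
\]
This gives \eqref{eq:mean}, and the case $\rho=\rho_0$ follows by continuity.
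\end{proof}

\begin{lemma}\label{lem:koebe}
For distinct $z,x\in\Omega$,
\[
 g_\Omega(z,x)\le4\Bigl(\frac{d(z)}{|z-x|}\Bigr)^{1/4},\qquad
 U(z)\le C\,d(z)^{1/4},\qquad S(z)\le1+\frac{2c(z)}{d(z)} .
\]
\end{lemma}

\begin{proof}
Koebe's growth theorem and the bound $r(z)\le4d(z)$ give
$|z-x|\le d(z)/\sinh^2(g_\Omega(z,x)/2)$. The first estimate follows, because
$\arsinh y\le2\sqrt y$. A disc of radius $t$ has $\mu$-measure at most
$C\sqrt t$, so $\int|z-x|^{-1/4}d\mu(x)\le C$. This gives the second estimate.
The third follows from $|\zeta\pm1|\le|\zeta-z|+2c(z)$.
\end{proof}

\subsection{The slit plane}

The extremal contours will approach the boundary of $\C\setminus[c,\infty)$,
where $c\ge1$. For this domain the counterpart of $V$ is
\[
 V_c(z)=\int\log\Bigl(2\bigl|\sqrt{c-z}+\sqrt{c-x}\bigr|^2\Bigr)d\mu(x),
\]
with principal square roots. It is jointly continuous in $c$ and $z$, harmonic
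off the slit, and equal to $\log|u|$ on the slit. At infinity it equals
$\log(2|z|)+o(1)$. For $\rho\ge1$ and $c=z(\rho)$ we set
\[
 v_\rho(\theta)=V_c(z(\rho e^{i\theta}))-\log\rho,\qquad
 \gamma(\rho)=e^{v_\rho(\pi)} .
\]

\begin{lemma}\label{lem:slit}
The function $\gamma(\rho)$ decreases strictly from $\gamma(1)=\gamma$ to the
limit $3+2\sqrt2$ as $\rho\to\infty$. If $n\to\infty$ and $\rho\to1$, then
\begin{equation}\label{eq:laplace}
 \int_0^{2\pi}e^{nv_\rho(\theta)}d\theta\sim\pi\sqrt{2/n}\;\gamma(\rho)^n .
\end{equation}
\end{lemma}

\begin{proof}
Using $\log\rho=\int\log(2(c+x))\,d\mu(x)$, we find
\[
 \log\gamma(\rho)=\int\chi(x/c)\,d\mu(x),\qquad
 \chi(y)=\log\frac{\sqrt2+\sqrt{1-y}}{\sqrt2-\sqrt{1-y}} .
\]
For $0<y<1$, the derivative of $\chi(y)+\chi(-y)$ is
\[
 \frac{\sqrt2}{\sqrt{1-y^2}}\Bigl(\frac1{\sqrt{1-y}}-\frac1{\sqrt{1+y}}\Bigr)>0.
\]
Since $\mu$ is symmetric, $\gamma(\rho)$ decreases strictly to
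$e^{\chi(0)}=3+2\sqrt2$.

The substitution $x=\cos2t$ gives
\begin{equation}\label{eq:v1}
 v_1(\theta)=\log4+\frac4\pi\int_0^{\pi/2}
 \log\bigl(\sin\tfrac\theta2+\sin t\bigr)dt,\qquad0\le\theta\le2\pi .
\end{equation}
This function has its only maximum at $\theta=\pi$. From
\[
 \int_0^{\pi/2}\log(1+\sin t)\,dt=2G-\frac\pi2\log2,\qquad
 \int_0^{\pi/2}\frac{dt}{1+\sin t}=1
\]
we obtain $v_1(\pi)=8G/\pi$ and $v_1''(\pi)=-1/\pi$. As $\rho\to1$, the function
$v_\rho$ tends to $v_1$ uniformly, and with two derivatives near $\pi$. Moreover
$v_\rho'(\pi)=0$ by symmetry. Laplace's method therefore gives
\eqref{eq:laplace}.
\end{proof}

\section{A lower bound for arbitrary contours}\label{sec:lower}

We compare a contour with its largest inscribed ellipse. By Lemma~\ref{lem:f},
this amounts to estimating $U$ and $S$ on $\E_{\rho_0}$.

\subsection{The exponential rate}

\begin{lemma}\label{lem:proj}
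Let $c_0=z(\rho_0)$. For $z\in\E_{\rho_0}$ we have
\begin{equation}\label{eq:defect}
 U(z)+\int\log\frac{c_0+c(\zeta)}{|z-\zeta|}\,d\nu(\zeta)\le\log\gamma(\rho_0),
\end{equation}
and the integrand is nonnegative. Furthermore,
\begin{equation}\label{eq:rearr}
 \int_{\E_{\rho_0}}e^{nU}d\theta\le\int_0^{2\pi}e^{nv_{\rho_0}(\theta)}d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Move each point of $\Gamma$ along its ellipse to the positive axis, and consider
\[
 V^*(z)=\int\log(2|z-c(\zeta)|)\,d\nu(\zeta).
\]
The complement of $\Omega$ is connected and unbounded, and it meets
$\E_{\rho_0}$. For each $t\ge c_0$ it therefore contains a point $z$ with
$c(z)=t$. By \eqref{eq:V} and \eqref{eq:c},
\[
 V^*(t)\le V(z)=\log|u(z)|=V_{c_0}(t).
\]
The difference $V^*-V_{c_0}$ is upper semicontinuous, is harmonic off
$[c_0,\infty)$, and tends to zero at infinity. Hence $V^*\le V_{c_0}$
everywhere, by the maximum principle. The left hand side of \eqref{eq:defect}
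equals $V^*(-c_0)-\log\rho_0$, so \eqref{eq:defect} follows. The integrand is
nonnegative by \eqref{eq:c}.

For \eqref{eq:rearr}, let $\rho<\rho_0$ and write $\zeta=z(te^{i\phi})$ with
$t\ge\rho_0$. Then
\begin{equation}\label{eq:factor}
 2|z(\rho e^{i\theta})-\zeta|=\bigl|t-\rho e^{i(\theta-\phi)}\bigr|\,
 \bigl|1-(\rho t)^{-1}e^{-i(\theta+\phi)}\bigr| .
\end{equation}
Replacing $\zeta$ by $c(\zeta)$ amounts to setting $\phi=0$. This translates
each factor in such a way that its superlevel sets become arcs centered at
$\theta=\pi$. For nonnegative functions $F_1,\dots,F_N$ we have
\[
 \int_0^{2\pi}\prod_jF_j\,d\theta=\int_{(0,\infty)^N}
 \Bigl|\bigcap_j\{F_j>y_j\}\Bigr|\,dy,
\]
and sets of given measures have the largest intersection when they are nested.
Thus $\int_{\E_\rho}e^{nV}d\theta\le\int_{\E_\rho}e^{nV^*}d\theta$ if $\nu$ is
replaced by a finitely supported probability measure on $\Gamma$. Such measures
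approximate both potentials uniformly on $\E_\rho$, so the inequality holds for
$\nu$ as well. Now use $V^*\le V_{c_0}$ and let $\rho\to\rho_0$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For every contour $\Gamma$, every $f$ analytic inside and on $\Gamma$, and every
$n\ge0$,
\[
 M(\rho_0)\rho_0^{-n}\le C\,\gamma(\rho_0)^n\,L(n,\Gamma).
\]
In particular, $\kappa(n,\Gamma)\ge C^{-1}\gamma^{-n}\kappa^*(n)$ if $a_n\ne0$.
\end{theorem}

\begin{proof}
On $\E_{\rho_0}$ we have $|f|\rho_0^{-n}=|f|e^{-nV}e^{nU}$. Apply
\eqref{eq:mean} and \eqref{eq:defect}.
\end{proof}

\subsection{The sharp asymptotic bound}

To find the factor in front of $\gamma^n$, we show that near equality in the
bound $U\le\log\gamma$ forces $\Omega$ to resemble the plane slit along
$[1,\infty)$ or along $(-\infty,-1]$. An index $k$ refers to the contour
$\Gamma_k$.

\begin{lemma}\label{lem:stab}
Let $\Gamma_k$ be contours, let $\rho_k=\min_{\Gamma_k}|u|$, and suppose that
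$z_k\in\E_{\rho_k}$ and $U_k(z_k)\to\log\gamma$. Then $\rho_k\to1$ and
$\limsup S_k(z_k)\le\frac12$.
\end{lemma}

\begin{proof}
By \eqref{eq:defect} and Lemma~\ref{lem:slit}, we have $\rho_k\to1$, and the
integrals in \eqref{eq:defect} tend to zero. After passing to a subsequence, and
replacing $z$ by $-z$ if necessary, we may assume that $z_k\to x_0\in[-1,0]$.
Let $\Sigma=[1,\infty)$ if $x_0=-1$, and let $\Sigma$ be empty otherwise. For
$\zeta\notin\Sigma$ we have the strict inequality $|x_0-\zeta|<1+c(\zeta)$.
Since the integrands in \eqref{eq:defect} are nonnegative, it follows that
\begin{equation}\label{eq:escape}
 \nu_k(E)\to0\quad\text{for every compact set }E\subset\C\setminus\Sigma .
\end{equation}

We claim that each such $E$ is disjoint from $\Gamma_k$ for large $k$.
Otherwise, along a subsequence, there are points $\zeta_k\in\Gamma_k$ that
converge to some $\zeta\notin\Sigma$. Choose a bounded Jordan domain $D$ that
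contains $\zeta$ and $[-1,0]$, with $\overline D\cap\Sigma=\emptyset$. The
complement of $\Omega_k$ contains an arc that joins $\zeta_k$ to $\partial D$
within $D$.

For $x\in[-1,0]$, map $D$ conformally onto the unit disc so that $x$ goes to
$0$. For large $k$, the image of $\zeta_k$ has modulus at most some $t<1$ that
is independent of $x$ and $k$. By Beurling's projection theorem
\cite[Ch.~III]{GM}, an arc that joins $|w|\le t$ to the unit circle has harmonic
measure at least $\frac2\pi\arcsin\frac{1-t}{1+t}$ at the origin, in the disc
with the arc removed. By the maximum principle, the harmonic measure of
$\Gamma_k\cap\overline D$ in $\Omega_k$ at $x$ is at least as large. Integration
over $x\in[-1,0]$ contradicts \eqref{eq:escape}. This proves the claim.

The points where $\Gamma_k$ touches $\E_{\rho_k}$ accumulate on $[-1,1]$, and by
the claim they can accumulate only on $\Sigma$. Hence $x_0=-1$ and $d_k(1)\to0$.
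The claim also shows that every compact subset of $\C\setminus[1,\infty)$
eventually lies in $\Omega_k$. This slit plane has conformal radius $8$ at $-1$,
so that
\[
 \liminf r_k(z_k)\ge8 .
\]
Since $z_k\to-1$ and $d_k(z_k)\ge1$ for large $k$, we obtain from
\eqref{eq:green} and Lemma~\ref{lem:koebe} that
\begin{align*}
 \int\log|\zeta+1|\,d\omega_{z_k}&=\log r_k(z_k)+o(1),\\
 \int\log|\zeta-1|\,d\omega_{z_k}&=\log|z_k-1|+g_{\Omega_k}(1,z_k)=\log2+o(1).
\end{align*}
Therefore $S_k(z_k)^2=(2+o(1))/r_k(z_k)\le\frac14+o(1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
As $n\to\infty$, we have
\[
 M(\rho_0)\rho_0^{-n}\le(1+o(1))\frac{\gamma^n}{\sqrt{8n}}\,L(n,\Gamma),
\]
uniformly over all contours $\Gamma$ and all $f$ analytic inside and on $\Gamma$.
\end{theorem}

\begin{proof}
For each $n$, choose any $f$ and $\Gamma$ with $L(n,\Gamma)=1$. Let $\Theta_n$
be the part of $\E_{\rho_0}$ on which $U>\log\gamma-n^{-1/2}$. By
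\eqref{eq:mean}, the rest of the ellipse contributes at most
$C\gamma^ne^{-\sqrt n}$ to $M(\rho_0)\rho_0^{-n}$.

Along those $n$ for which $\Theta_n$ is not empty, Lemma~\ref{lem:stab} gives
$\rho_0\to1$ and $\sup_{\Theta_n}S\le\frac12+o(1)$. By \eqref{eq:point},
\eqref{eq:rearr} and Lemma~\ref{lem:slit}, the contribution of $\Theta_n$ is at
most
\[
 \frac{1+o(1)}{4\pi}\int_{\E_{\rho_0}}e^{nU}d\theta
 \le\frac{1+o(1)}{4\pi}\,\pi\sqrt{2/n}\;\gamma^n
 =(1+o(1))\frac{\gamma^n}{\sqrt{8n}} .\qedhere
\]
\end{proof}

\section{Examples with the largest gain}\label{sec:examples}

In this section we show that Theorem~\ref{thm:upper} is sharp. We start from an
explicit function with one branch point. Then we replace the branch point, which
keeps the ellipses small, by rapid growth of a polynomial. Put
\[
 J_n=\frac1{4\pi}\int_0^{2\pi}e^{nv_1(\theta)}d\theta,\qquad
 \ell_n=1+\frac1{2\pi n}.
\]
Formula \eqref{eq:v1} implies that
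$v_1(\theta)\ge\log\gamma+2\log\sin\frac\theta2$. Together with
\eqref{eq:laplace}, this gives
\begin{equation}\label{eq:J}
 J_n\sim\frac{\gamma^n}{\sqrt{8n}},\qquad
 J_n\ge\frac{\gamma^n}{2\cdot4^n}\binom{2n}{n}\ge\frac{\gamma^n}{4\sqrt n}
 \quad(n\ge1).
\end{equation}

\begin{theorem}\label{thm:example}
For all $n\ge1$, $A>0$ and $\eta>0$, there are a real polynomial with $a_n\ne0$
and a contour $\Gamma$ such that
\[
 \kappa(n,\Gamma)\le1+\frac{\ell_n}A+\eta,\qquad
 \frac{\kappa^*(n)}{\kappa(n,\Gamma)}\ge\frac{J_n-4n^2A}{\ell_n+A}-\eta .
\]
\end{theorem}

\begin{proof}
Let $s=\sqrt{(1-z)/2}$ and $s_k=\sin\frac{(2k-1)\pi}{4n}$, and define
\begin{equation}\label{eq:Fn}
 F_n(z)=\frac{4^n}{2(1+s)}\prod_{k=1}^n(s+s_k)^2,\qquad
 B_n(z)=\frac\pi4(4n^2-1)\,s .
\end{equation}
These functions are analytic in $\C\setminus[1,\infty)$. For a function with
boundary values $f_\pm$ on the two sides of the slit, put
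\[
 L_0(f)=\frac1\pi\int_0^\infty
 \bigl(|f_+(\cosh t)|+|f_-(\cosh t)|\bigr)e^{-nt}dt .
\]
At $z=\cosh t$ we have $s=\mp i\sinh\frac t2$. Hence $|s+s_k|^2=(z-x_k)/2$,
where the $x_k=1-2s_k^2$ are the zeros of $T_n$. It follows that
$|F_n|=\cosh(nt)/\cosh\frac t2$ on the slit, and that
\[
 L_0(F_n)=\frac1\pi\int_0^\infty\frac{1+e^{-2nt}}{\cosh(t/2)}\,dt\le\ell_n .
\]

For $s>0$, the function $\log(s+\sin t)$ is concave on $[0,\pi/2]$, so the
midpoint rule overestimates its integral. By \eqref{eq:v1}, this means that
$F_n(\cos\theta)\ge\frac14e^{nv_1(\theta)}$. Thus $M(1)\ge J_n$ for $F_n$. For
$B_n$, elementary integrations give $L_0(B_n)=1$, $a_n=-1$ and $M(1)=4n^2-1$.
With a suitable sign, the function $f=F_n\pm AB_n$ therefore satisfies
\begin{equation}\label{eq:three}
 |a_n|\ge A,\qquad L_0(f)\le\ell_n+A,\qquad M(1)\ge J_n-4n^2A .
\end{equation}

Next we move the branch point off the interval. For small $\delta>0$, let
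$f_\delta(z)=f(z-2\delta)$, and let $\Gamma_\delta$ be the boundary of the
keyhole domain
\[
 \Omega_\delta=\bigl\{z:\ |z|<1/\delta,\
 \dist(z,[1+2\delta,\infty))>\delta\bigr\}.
\]
We have $f_\delta u^{-n}=O((1+|z|)^{-1/2})$, uniformly in $\delta$. The two
circular parts of $\Gamma_\delta$ therefore contribute $O(\delta^{1/2})$ to
$L(n,\Gamma_\delta)$. On the straight parts $z=x\pm i\delta$, the integrand is
$O(x^{-1/2}(x^2-1)^{-1/2})$. By dominated convergence, the quantities $a_n$,
$L(n,\Gamma_\delta)$ and $M(1)$ of $f_\delta$ tend to the quantities $a_n$,
$L_0(f)$ and $M(1)$ of $f$ as $\delta\to0$.

Finally, fix $\delta$. The compact set
$\overline{\Omega_\delta}\cup\{1+2\delta\}$ has a connected complement. By
Runge's theorem there are polynomials $p_j$ that tend to $f_\delta$ uniformly on
$\overline{\Omega_\delta}$, with $p_j(1+2\delta)-j\to0$. By symmetry we may take
them real. Define $\rho_\delta>1$ by $z(\rho_\delta)=1+3\delta$. The bounds
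$|a_k|\le M(\rho_\delta)\rho_\delta^{-k}$ show that $M(\rho_\delta)\to\infty$
for these polynomials, whereas $M(1)$ converges.

For large $j$ we thus have $M(\rho_\delta)\rho_\delta^{-n}\ge M(1)$. Using
convexity for $\rho\ge\rho_\delta$ and monotonicity for $\rho\le\rho_\delta$, we
conclude that $p_j$ satisfies
\[
 \inf_{\rho\ge1}M(\rho)\rho^{-n}\ge M(1)\rho_\delta^{-n}.
\]
The theorem follows from \eqref{eq:three} if we take first $\delta$ small and
then $j$ large.
\end{proof}

\begin{corollary}\label{cor:main}
We have $K_n\sim\gamma^n/\sqrt{8n}$ as $n\to\infty$, and the same holds if the
supremum is restricted to real polynomials. Moreover, for each $\tau>0$ there is
a constant $c_\tau>0$ such that, for all large $n$, some real polynomial and
some contour satisfy
\[
 \kappa(n,\Gamma)\le1+\tau,\qquad\kappa^*(n)\ge c_\tau\gamma^n/\sqrt n .
\]
\end{corollary}

\begin{proof}
Letting $A$ and $\eta$ tend to zero gives $K_n\ge J_n/\ell_n$. Combine this with
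\eqref{eq:J} and Theorem~\ref{thm:upper}. For the last assertion, take
$A=2/\tau$ and $\eta=\tau/4$.
\end{proof}

\begin{example}
Let $n=20$ and $A=2$. Then $\ell_{20}<1.008$, and $J_{20}>10^{19}$ by
\eqref{eq:J}. We obtain a real polynomial and a keyhole contour with
\[
 \kappa(20,\Gamma)<1.51,\qquad\kappa^*(20)>3\cdot10^{18}.
\]
Relative errors of size $10^{-16}$ in the function values can destroy all digits
of $a_{20}$ on any ellipse. On the keyhole they cause a relative error below
$2\cdot10^{-16}$.
\end{example}

\begin{remark}
It is essential that the contour encloses no singularity. For
$f(x)=1+\epsilon/(2-x)$ and fixed $n\ge1$, the number $\kappa^*(n)$ is of order
$1/\epsilon$ as $\epsilon\to0$. Yet $a_n$ is a single residue, which a small
circle around the pole yields with almost no cancellation.
\end{remark}

\section{The gain for a fixed function}\label{sec:fixed}

The functions in \S\ref{sec:examples} depend on $n$. We now ask whether the gain
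can be exponential for a single function.

\subsection{Functions for which the gain is subexponential}

Optimal radii are described in \cite[Thms.~3.6 and 3.7]{WH} for functions with
$R<\infty$, and for entire functions with
$M(\rho)\sim e^{\alpha\rho^\lambda}\rho^\varsigma$. The following theorem covers
both classes.

\begin{theorem}\label{thm:subexp}
Let $f$ be analytic near $[-1,1]$. Then $Q_n(f)^{1/n}\to1$ in each of the
following cases:
\begin{enumerate}
\item $f$ is not entire;
\item $f$ is entire and $\log M(\rho)\sim\alpha\rho^\lambda$ as
$\rho\to\infty$, with $\alpha,\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, fix $0<\delta<\min(1,R-1)$. Let $\Gamma$ be any contour for
$f$. It touches $\E_{\rho_0}$ at a point $z(\rho_0e^{i\theta_0})$, and
$\rho_0<R$. Put $\rho=\max(1,\rho_0-\delta)$. On the arc
$|\theta-\theta_0|\le\delta$ of $\E_\rho$ we have $d\le(1+R)\delta$, by
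\eqref{eq:factor}. By Lemma~\ref{lem:koebe}, we therefore have
$V\le\log R+C(R\delta)^{1/4}$ on this arc. Now \eqref{eq:mean} gives
\[
 C\,L(n,\Gamma)\ge R^{-n}e^{-Cn(R\delta)^{1/4}}
 \int_{\theta_0-\delta}^{\theta_0+\delta}|f(z(\rho e^{i\theta}))|\,d\theta .
\]
The last integral has a positive minimum over all $\theta_0$ and all
$\rho\in[1,R-\delta]$. Comparison with the ellipse $\E_{R-\delta}$ yields
\[
 \limsup_{n\to\infty}Q_n(f)^{1/n}\le\frac R{R-\delta}\,e^{C(R\delta)^{1/4}},
\]
and we let $\delta\to0$.

In the second case, we have
$\frac12M(\rho)\le\max_{\E_\rho}|f|\le M(b\rho)/(1-b^{-1})$ for all $b>1$. Hence
$\log\max_{\E_\rho}|f|\sim\alpha\rho^\lambda$ as well. Put
$P_n=(n/(\alpha\lambda))^{1/\lambda}$ and
\[
 \phi_n=\frac1n\log|f|-\log\frac{|u|}{P_n},\qquad
 \Phi_n(t)=\max_{|u|=P_ne^t}\phi_n .
\]
Then $\Phi_n(t)\to\Phi(t)=e^{\lambda t}/\lambda-t$ for each real $t$. Note that
$\Phi(0)=1/\lambda$ and $\Phi'(0)=0$. We show that an exponential gain would
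force a nonzero one-sided slope at $t=0$.

Suppose that $Q_n(f)\ge e^{3\epsilon n}$ along a subsequence, with $\epsilon>0$.
Since $M(P_n)=e^{n/\lambda+o(n)}$, for large $n$ in this subsequence there are
contours with
\[
 L(n,\Gamma)\le P_n^{-n}e^{n(1/\lambda-2\epsilon)} .
\]
Theorem~\ref{thm:uniform} gives
$M(\rho_0)(P_n/\rho_0)^n\le C\gamma^ne^{n/\lambda}$. As $M(\rho_0)\ge M(1)$, the
ratio $y=\rho_0/P_n$ is bounded away from zero. The same inequality then gives
$y^\lambda/(2\lambda)-\log y\le O(1)$, so $y$ is also bounded above.

Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=0$, and let
$\Gamma'$ be the image of the circle $|w|=e^{-\epsilon/2}$. The distance $d(0)$
is comparable to $P_n$. By Koebe's theorems, so are $|z|$ and $d(z)$ for
$z\in\Gamma'$, and $\psi^{-1}([-1,1])$ shrinks to the origin. Consequently, for
large $n$, the curve $\Gamma'$ surrounds $[-1,1]$ and lies in
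$e^{-T}<|u|/P_n<e^T$, with $T$ independent of $n$. On $\Gamma'$ we have
$U\to\epsilon/2$ uniformly, and $S$ is bounded by Lemma~\ref{lem:koebe}. It
follows from \eqref{eq:point} that $\phi_n<1/\lambda-\epsilon$ on $\Gamma'$ for
large $n$.

Choose a point of $\E_{P_n}$ at which $\phi_n=\Phi_n(0)$. Consider the function
that equals $\max(\phi_n,1/\lambda-\epsilon)$ on the side of $\Gamma'$
containing this point, and equals $1/\lambda-\epsilon$ elsewhere. It is
subharmonic off $[-1,1]$, so its maximum on $|u|=P_ne^t$ is convex in $t$. This
maximum equals $\Phi_n(0)$ at $t=0$, equals $1/\lambda-\epsilon$ at one of the
points $\pm T$, and never exceeds $\max(\Phi_n(t),1/\lambda-\epsilon)$. In the
limit, convexity gives
\[
 \max(\Phi(t),\Phi(-t))\ge\Phi(0)+\epsilon t/T\qquad\text{for all }t>0 .
\]
This contradicts $\Phi'(0)=0$.
\end{proof}

\subsection{General entire functions}

For a transcendental entire function the useful contours recede to infinity,
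where the ellipses are nearly circles. We therefore need the Taylor counterpart
of Theorem~\ref{thm:example}. For $p=\sum t_kz^k$ with $t_m\ne0$, and a
rectifiable Jordan curve $\Gamma$ around the origin, let
\[
 \kT(m,\Gamma)=\frac1{2\pi|t_m|}\int_\Gamma\frac{|p(z)|}{|z|^{m+1}}\,|dz| .
\]
We write $\kT(m,r)$ if $\Gamma$ is the circle $|z|=r$. By Hardy's theorem, the
mean of $|p|$ on this circle is nondecreasing, and its logarithm is convex in
$\log r$ \cite[Thm.~4.1]{B}.

\begin{lemma}\label{lem:taylor}
Let $1<\beta<3+2\sqrt2$ and $\tau>0$. For all large $m$ there are a polynomial
$p$, with $p(0)=1$, $t_m\ne0$ and $\deg p>m$, and a curve $\Gamma$ such that
\[
 \kT(m,\Gamma)<1+\tau,\qquad\inf_{r>0}\kT(m,r)>\beta^m .
\]
\end{lemma}

\begin{proof}
Let $w=\sqrt{1-z}$, and let $1/b_m$ be the modulus of its $m$-th Taylor
coefficient, so that $b_m=O(m^{3/2})$. Fix $A>1$ with $(A+1)/(A-1)<1+\tau$, and
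put
\[
 f=(1+w)^{2m-1}+Ab_mw .
\]
On both sides of $[1,\infty)$, the number $w$ is purely imaginary and
$|1+w|^2=|z|$. Integrate the moduli of the two terms of $f$ against
$|dz|/(2\pi|z|^{m+1})$ along both sides. The results are $2/\pi$ and, by
Cauchy's formula, $A$. Hence $A-1<|t_m|<A+1$ for $f$. As in the proof of
Theorem~\ref{thm:example}, we get $\kT(m,\Gamma)<1+\tau$ if $\delta$ is small
and $\Gamma$ bounds the domain
\[
 D=\{z:\ |z|<1/\delta,\ \dist(z,[1,\infty))>\delta\}.
\]
We also require that $(1-\delta)^m\ge\frac12(1+\delta)^m$.

Fix $\beta<\beta'<3+2\sqrt2$. The function $|z|/|1+w|^2$ is continuous on the
closed unit disc, and is at most $3-2\sqrt2$ on $[-1,0]$. There is therefore a
sector $|z|\le1$, $|\arg(-z)|\le\eta$, independent of $m$, on which
$|1+w|^2\ge\max(4,\beta'|z|)$. For large $m$ we have
$|f|\ge\frac16|1+w|^{2m}$ on this sector.

By Runge's theorem, choose polynomials $p_j\to f$ on $\overline D$ with
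$p_j(1)\to\infty$. Their degrees, and their means on $|z|=1+\delta$, tend to
infinity. For large $j$ and all $r\le1-\delta$, the mean of $|p_j|$ on $|z|=r$
is at least $\eta(\beta'r)^m/(12\pi)$. By monotonicity up to $r=1+\delta$, and
by convexity beyond it, half of this bound holds for every $r>0$. Thus
\[
 \inf_{r>0}\kT(m,r)\ge\frac{\eta\,(\beta')^m}{24\pi(A+1)}>\beta^m
\]
if $m$ is large. We take $p=p_j/p_j(0)$ with $j$ large.
\end{proof}

\begin{theorem}\label{thm:entire}
Every transcendental entire function satisfies
\begin{equation}\label{eq:entire}
 \limsup_{n\to\infty}Q_n(f)^{1/n}\le3+2\sqrt2 .
\end{equation}
Equality holds on a dense $G_\delta$ subset of the space of entire functions,
with the topology of locally uniform convergence. For each $f$ in this subset
there are $n_k\to\infty$ and contours $\Gamma_k$ such that $a_{n_k}\neq0$ and
\[
 \kappa(n_k,\Gamma_k)\to1,\qquad\kappa^*(n_k)^{1/n_k}\to3+2\sqrt2 .
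\]
\end{theorem}

\begin{proof}
Fix $P>1$. By Theorem~\ref{thm:uniform}, a contour with $\rho_0>P$ gains at most
a factor $C\gamma(P)^n$. By the same theorem, a contour with $\rho_0\le P$ has
$L(n,\Gamma)\ge C^{-1}M(1)(\gamma P)^{-n}$. It thus gains at most the constant
$CM(\gamma P)/M(1)$ over the ellipse with parameter $\gamma P$. Letting
$n\to\infty$ and then $P\to\infty$ proves \eqref{eq:entire}.

Put $\beta_k=3+2\sqrt2-1/k$. Let $\mathcal O_k$ be the set of entire functions
for which there are $N>n\ge k$ and a contour $\Gamma$ with
\[
 a_na_N\ne0,\qquad\kappa(n,\Gamma)<1+1/k,\qquad\kappa^*(n)>\beta_k^n .
\]
By Baire's theorem and \eqref{eq:entire}, it suffices to show that
$\mathcal O_k$ is open and dense. We use the following elementary fact. If
convex functions converge locally uniformly, and the limit tends to $+\infty$ at
each infinite end of its interval of definition, then their infima converge to
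the infimum of the limit. We apply this to $\log\kappa(n,\rho)$ as a function of
$\log\rho$. Since $\kappa(n,\rho)\ge|a_N/a_n|\rho^{N-n}$, it shows that
$\mathcal O_k$ is open.

For density it is enough to approximate a monic polynomial $q$, say of degree
$j$. Apply Lemma~\ref{lem:taylor} with $\beta>\beta_k$ and $\tau=1/k$, taking
$m\ge k$ so large that $\beta^m>\beta_k^{m+j}$. Set $n=m+j$ and
\[
 f_b(z)=q(z)\,p(z/b).
\]
As $b\to\infty$ we have $f_b\to q$. Moreover,
$b^{-j}f_b(b\zeta)\to\zeta^jp(\zeta)$ and $u(b\zeta)/(2b)\to\zeta$, locally
uniformly for $\zeta\ne0$. The condition numbers of $f_b$ therefore satisfy
\[
 \kappa(n,b\Gamma)\to\kT(m,\Gamma),\qquad\kappa(n,2br)\to\kT(m,r),
\]
the latter locally uniformly for $r>0$. The limit tends to infinity as $r\to0$
and as $r\to\infty$, because $p(0)\neq0$ and $\deg p>m$. Hence
$\kappa^*(n)\to\inf_r\kT(m,r)>\beta_k^n$. So $f_b\in\mathcal O_k$ for large $b$,
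with $N=\deg f_b$.
\end{proof}

\begin{remark}
The same scaling gives the exponential rate in the setting of \cite{BW}. Let $f$
be analytic inside and on a rectifiable Jordan curve $\Gamma$ around the origin,
with $t_m\ne0$. Apply Theorem~\ref{thm:uniform} to $f(z/b)$ and $b\Gamma$, and
let $b\to\infty$. We obtain
\[
 \kT(m,r_0)\le C\,(3+2\sqrt2)^m\,\kT(m,\Gamma),\qquad r_0=\dist(0,\Gamma).
\]
By Lemma~\ref{lem:taylor}, the base cannot be reduced. In the worst case,
ellipses are thus further from optimal for Chebyshev coefficients than circles
are for Taylor coefficients.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the optimal condition numbers of \cite{WH} can be
lowered by deforming the contour. The largest gain for the $n$-th coefficient of
the first kind is asymptotic to $e^{8Gn/\pi}/\sqrt{8n}$. It is attained
asymptotically by keyhole contours that pass close to an endpoint of the
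interval. For a fixed function, an exponential gain is possible only if the
function is entire and violates the growth condition of
Theorem~\ref{thm:subexp}. The largest rate is then $3+2\sqrt2$.

These results concern the conditioning of the integrals under relative errors in
the function values. They do not address the cost of quadrature, or methods
other than contour integration. We mention two questions that remain:
\begin{itemize}
\item How large can the subexponential gain be in the two cases of
Theorem~\ref{thm:subexp}?
\item Our use of Runge's theorem gives no control of the degree. What is the
largest gain for the $n$-th coefficient of a polynomial of degree $N$?
\end{itemize}

\end{document}
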